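\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rd}{\mathcal{R}(\mathrm{d})}

\begin{document}

\title[Hodge components and the Shapley value]{Hodge components and the Shapley value: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Stern and Tettenhorst split a finite transferable utility game into
  one component per player by projecting onto the gradients of the
  hypercube graph. They proved that each component, evaluated at the
  grand coalition, is that player's Shapley value. We give a short,
  self-contained proof of their theorem. The coefficients in Shapley's
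  formula are themselves a gradient, so the projection does not change
  inner products with them. The identity follows without Shapley's
  uniqueness theorem, the symmetry of the projection, or a Green's
  function. For positive edge weights on a connected subgraph of the
  hypercube, the same argument determines exactly when the components
  yield a given random-order value supported on that subgraph.
\end{abstract}

\maketitle

\section{Introduction}

The Shapley value \cite{Shapley1953} divides the worth of a
cooperative game by letting the players arrive in a uniformly random
order and paying each one the expected gain caused by their arrival.
Stern and Tettenhorst \cite[Theorem 3.4]{StTe2019} found that it also
comes from a least-squares problem. The marginal contributions of
player $i$ to a game $v$ form a function on the edges of a hypercube,
and the nearest gradient to this function is the gradient of a unique
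game $v_i$. Their theorem says that these component games obey analogs
of Shapley's axioms, and that the value of $v_i$ at the grand
coalition $N$ is the Shapley value $\phi_i(v)$.

The analogs of the axioms are formal properties of orthogonal
projection. The substance is the identity $v_i(N)=\phi_i(v)$, which is
proved three times in \cite{StTe2019}. The first proof checks the
axioms and invokes Shapley's uniqueness theorem. The second projects
the indicator function of each edge, shows by symmetry that edges at
the same level contribute equally, and finds the common contribution
from an auxiliary game \cite[Remark 3.7]{StTe2019}. The third solves
for $v_i$ using the Green's function of Chung and Yau \cite{ChYa2000}.
Lim later characterized the components by five axioms and represented
them by random walks \cite{Lim2021a,Lim2021b}, and extended the
identity to arbitrary edge functions \cite{Lim2022}.

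In this paper, we obtain the identity by testing the definition of
$v_i$ against a single function. Shapley's coefficients depend only on
the level of an edge, so they are the gradient $\dd h$ of their partial
sums. If $\dd_i v$ denotes the marginal contributions of player $i$,
then
\begin{equation*}
  v_i(N)=\langle \dd h,\dd v_i\rangle=\langle \dd h,\dd_i v\rangle=\phi_i(v).
\end{equation*}
The three equalities are a telescoping sum, the definition of
orthogonal projection, and Shapley's formula. Our proof of the full
theorem uses no outside result beyond the existence of orthogonal
projections in $\mathbb{R}^m$.

Because this calculation does not use the symmetry of the projection,
it also applies when the edges carry unequal positive weights or some
edges are deleted, provided the graph stays connected. It then gives a
necessary and sufficient condition for the components to yield a given
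random-order value supported on the graph. This sharpens
\cite[Corollary 4.2]{StTe2019} and answers a question about weighted
Shapley values in \cite[Remark 4.6]{StTe2019}.

The ingredients are classical. Averaging over orderings with general
probabilities is due to Weber \cite{Weber1988}. Lange and Grabisch
\cite{LaGr2009} treat the coefficients of a value as an electric
current on the graph of coalitions, and in their language $h$ is the
potential of the Shapley current. Pairing a current with a gradient is
a standard device for electric networks (Doyle and Snell
\cite{DoSn1984}). Our contribution is to apply this pairing to the
equation that defines the component games.

\section{Preliminaries}

\subsection{Games, orderings, and the Shapley value}

Fix a set $N$ of $n\geq 1$ players. A \emph{game} is a function
$v\colon 2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The \emph{Shapley
value} of player $i$ is
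\begin{equation}
  \label{eqn:shapley}
  \phi_i(v)=\sum_{S\subset N\setminus\{i\}}c_{|S|}
  \bigl(v(S\cup\{i\})-v(S)\bigr),
  \qquad c_k\coloneqq\frac{k!\,(n-1-k)!}{n!}.
\end{equation}
For $j\notin S$, the number $c_{|S|}$ is the fraction of the $n!$
orderings of $N$ in which the predecessors of $j$ are exactly the
members of $S$. Indeed, such an ordering consists of an ordering of
$S$, then $j$, then an ordering of the rest.

\subsection{Gradients on the hypercube and the Hodge projection}
\label{sec:hodge}

The \emph{hypercube graph} has vertex set $V=2^N$, and its edge set $E$
consists of the pairs $(S,S\cup\{j\})$ with $j\notin S$. We call $j$ the
\emph{label} of this edge. Each ordering of $N$ traces a \emph{path}
from $\emptyset$ to $N$ by adding the players in turn. The
\emph{gradient} of $u\colon V\to\mathbb{R}$ is the edge function
\begin{equation*}
  \dd u(S,S\cup\{j\})\coloneqq u(S\cup\{j\})-u(S).
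\end{equation*}
Let $\dd_i u$ agree with $\dd u$ on the edges labeled $i$ and vanish on
the others, so that $\dd=\sum_{i}\dd_i$.

Give the edge functions the inner product
$\langle f,g\rangle=\sum_{e\in E}f(e)g(e)$, and let $P$ be the orthogonal
projection onto the space $\Rd$ of gradients. The splitting
$f=Pf+(f-Pf)$ is the \emph{combinatorial Hodge decomposition} of $f$. By
definition of $P$,
\begin{equation}
  \label{eqn:test}
  \langle \dd u,Pf\rangle=\langle \dd u,f\rangle
  \qquad\text{for every }u\colon V\to\mathbb{R}.
\end{equation}
As the graph is connected, $\dd u$ determines $u$ up to an additive
constant. Hence each edge function $f$ determines exactly one game $Jf$
with $\dd Jf=Pf$. The map $J$ is linear, and $J\dd v=v$ for every game
$v$.

\section{The component games}

\subsection{The decomposition theorem}

A permutation $\sigma$ of $N$ acts on vertex and edge functions by
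$(\sigma^*u)(S)=u(\sigma S)$ and $(\sigma^*f)(S,T)=f(\sigma S,\sigma T)$.

\begin{theorem}[Stern and Tettenhorst \cite{StTe2019}]
  \label{thm:main}
  For a game $v$ and a player $i$, let $v_i\coloneqq J\dd_i v$ be the
  unique game with $\dd v_i=P\dd_i v$. Then:
  \begin{enumerate}[label=(\alph*)]
  \item $\sum_{i\in N}v_i=v$.
  \item $v_i=0$ whenever $v(S\cup\{i\})=v(S)$ for every
    $S\subset N\setminus\{i\}$.
  \item $(\sigma^*v)_i=\sigma^*(v_{\sigma(i)})$ for every permutation
    $\sigma$. Thus $v_i=\sigma^*(v_j)$ when $v$ is invariant under the
    transposition $\sigma$ of $i$ and $j$.
  \item The map $v\mapsto v_i$ is linear.
  \item $v_i(N)=\phi_i(v)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The map $J\dd_i$ is linear, which is (d). The hypothesis of (b) says
  that $\dd_i v=0$, so $v_i=0$. For (a), we have
  $\sum_i J\dd_i v=J\dd v=v$.

  The map $S\mapsto\sigma S$ fixes $\emptyset$ and permutes the edges,
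  sending label $i$ to label $\sigma(i)$. So $\sigma^*$ is an isometry
  of edge functions with $\dd\sigma^*=\sigma^*\dd$ and
  $\dd_i\sigma^*=\sigma^*\dd_{\sigma(i)}$. It maps $\Rd$ onto itself, so it
  commutes with $P$ and hence with $J$. Thus
  $J\dd_i\sigma^*v=\sigma^*J\dd_{\sigma(i)}v$, which is (c).

  For (e), put $h(S)\coloneqq\sum_{0\leq k<|S|}c_k$. Then
  $\dd h(S,S\cup\{j\})=c_{|S|}$ is the fraction of orderings whose path
  uses this edge. Hence $\langle\dd h,f\rangle$ is the sum of $f$ along a
  path, averaged over all orderings. For $f=\dd v_i$, every such sum
  telescopes to $v_i(N)$. By \eqref{eqn:test} and then
  \eqref{eqn:shapley},
  \begin{equation*}
    v_i(N)=\langle \dd h,\dd v_i\rangle=\langle \dd h,\dd_i v\rangle=\phi_i(v).
    \qedhere
  \end{equation*}
\end{proof}

\subsection{Comparison with earlier arguments}

\begin{remark}
  Parts (a)--(d) hold here for the same reasons as in \cite{StTe2019};
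  the map $J$ only saves us from fixing an additive constant four
  times. The new step is the proof of (e), which uses none of (a)--(d).

  Evaluating (a)--(d) at $N$ shows that $v\mapsto(v_i(N))_{i\in N}$
  satisfies Shapley's axioms. The first proof in \cite{StTe2019} passes
  from there to \eqref{eqn:shapley} by citing Shapley's theorem, whose
  usual proof shows that the unanimity games form a basis, determines
  the allocation on that basis, and matches the result with the
  formula. The last paragraph of our proof replaces all of these steps.
\end{remark}

\begin{remark}
  The closest earlier argument that we know is
  \cite[Remark 3.7]{StTe2019}. It evaluates $(Jf)(N)$ when $f$ is the
  indicator of one edge, using the symmetry of $P$ to compare edges and
  the threshold games $\mathbf{1}_{\{|S|>k\}}$ to normalize. Our
  $h=\sum_k c_k\mathbf{1}_{\{|S|>k\}}$ is built from the same games.
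  Using it as a test function in \eqref{eqn:test} removes the reduction
  to single edges, the auxiliary projections, and the symmetry
  argument.
\end{remark}

\begin{remark}
  The proof of (e) applies unchanged to any edge function $f$ and gives
  $(Jf)(N)=\langle\dd h,f\rangle$. This statement is due to Lim
  \cite[Proposition 5.1]{Lim2022}; we have not compared his proof of it
  with ours.
\end{remark}

\begin{example}
  In the three-player glove game, $v(S)=1$ if $S$ contains player $1$
  and some other player, and $v(S)=0$ otherwise. Here $\dd h$ equals
  $\frac13,\frac16,\frac13$ on the edges leaving coalitions of size
  $0,1,2$. The function $\dd_1v$ is $1$ on the edges labeled $1$ that
  leave $\{2\}$, $\{3\}$, and $\{2,3\}$, and is $0$ elsewhere. Hence
  $v_1(N)=\frac16+\frac16+\frac13=\frac23$. This agrees with
  \cite[Table 1]{StTe2019}, and no other value of $v_1$ had to be found.
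\end{example}

\section{Edge weights and random-order values}

\subsection{A criterion for weighted subgraphs}

The proof of Theorem~\ref{thm:main} is complete, and we now apply its
last step in a wider setting. Let $G=(V,E)$ be a connected subgraph of
the hypercube that contains the path of at least one ordering, and let
$w\colon E\to(0,\infty)$. A game on $G$ is a function on $V$ vanishing
at $\emptyset$. Define $\dd$ and $\dd_i$ as before, and let $P_w$ be the
projection onto $\Rd$ that is orthogonal for
$\langle f,g\rangle_w=\sum_{e\in E}w(e)f(e)g(e)$. Following
\cite[Section 4]{StTe2019}, let $v_{i,w}$ be the unique game on $G$ with
$\dd v_{i,w}=P_w\dd_i v$.

Let $p$ be a probability distribution on the orderings whose paths lie
in $G$, and let $\theta_p(e)$ be the probability that the path uses the
edge $e$. The \emph{random-order value} \cite{Weber1988} pays player $i$
the expected marginal contribution
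\begin{equation*}
  \phi^p_i(v)\coloneqq\sum_{e\in E}\theta_p(e)\,\dd_i v(e).
\end{equation*}

\begin{theorem}
  \label{thm:weighted}
  With $G$, $w$, and $p$ as above, $v_{i,w}(N)=\phi_i^p(v)$ holds for all
  games $v$ on $G$ and all players $i$ if and only if $\theta_p/w$ is a
  gradient on $G$.
\end{theorem}

\begin{proof}
  Put $g=\theta_p/w$, so that $\langle g,f\rangle_w$ is the expected sum
  of $f$ along the path. Then $\phi_i^p(v)=\langle g,\dd_i v\rangle_w$,
  while telescoping gives
  $v_{i,w}(N)=\langle g,\dd v_{i,w}\rangle_w=\langle P_wg,\dd_i v\rangle_w$.
  Therefore
  \begin{equation*}
    \phi_i^p(v)-v_{i,w}(N)=\langle g-P_wg,\dd_i v\rangle_w,
  \end{equation*}
  which vanishes if $g$ is a gradient. Conversely, suppose that it
  always vanishes. Given an edge $e=(S,S\cup\{i\})$ of $G$, let $v$ be
  the indicator of the vertex $S\cup\{i\}$. Then $\dd_i v$ is the
  indicator of $e$, so $g(e)=(P_wg)(e)$. Hence $g=P_wg\in\Rd$.
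\end{proof}

\subsection{Weights that produce a prescribed value}

\begin{corollary}
  \label{cor:shapley}
  On the full hypercube, a positive weight $w$ satisfies
  $v_{i,w}(N)=\phi_i(v)$ for all $v$ and $i$ if and only if
  \begin{equation*}
    w(S,S\cup\{j\})=\frac{c_{|S|}}{u(S\cup\{j\})-u(S)}
  \end{equation*}
  on every edge, for some $u\colon 2^N\to\mathbb{R}$ that is strictly
  increasing under inclusion.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:weighted} with $p$ uniform, so that
  $\theta_p(S,S\cup\{j\})=c_{|S|}$. Any $u$ with $\dd u=\theta_p/w$ is
  strictly increasing, since $\theta_p/w>0$.
\end{proof}

A weight that is invariant under all permutations depends only on
$|S|$, so it has this form with $u$ a function of $|S|$. This recovers
\cite[Corollary 4.2]{StTe2019}. Invariance is not necessary, however.
For $n=2$, the condition says only that $1/w$ has the same sum along the
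two paths.

\begin{corollary}
  \label{cor:randomOrder}
  Let $p$ be any probability distribution on the orderings of $N$. Let
  $G$ be the union of the paths of positive probability, and let
  $w=\theta_p$. Then $v_{i,w}(N)=\phi_i^p(v)$ for all games $v$ on $G$
  and all players $i$.
\end{corollary}

\begin{proof}
  The graph $G$ is connected, $w$ is positive on its edges, and
  $\theta_p/w=1$ is the gradient of $S\mapsto|S|$.
\end{proof}

\begin{remark}
  Stern and Tettenhorst ask whether the player weights of a weighted
  Shapley value can be converted into edge weights
  \cite[Remark 4.6]{StTe2019}. Kalai and Samet \cite{KaSa1987} showed
  that every weighted Shapley value is a random-order value, so
  Corollary~\ref{cor:randomOrder} provides such a conversion. For
  positive player weights, the ordering is drawn from last to first,
  each remaining player being chosen with probability proportional to
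  their weight, and $G$ is the whole hypercube. For general weight
  systems, the construction may delete edges and vertices.
\end{remark}

\begin{example}
  Let $n=3$, delete the vertex $\{2\}$, and let $p$ be uniform on the
  four remaining orderings. Then $\theta_p=\frac12$ on the two edges
  leaving $\emptyset$ and on $(\{1,3\},N)$, and $\theta_p=\frac14$ on the
  other six edges. Its sums along the two increasing routes from $\{1\}$
  to $N$ are $\frac12$ and $\frac34$, so it is not a gradient. Constant
  weights therefore fail to give $\phi^p$, as observed in
  \cite[Remark 4.9]{StTe2019}.

  Now weight each edge by the product of the degrees of its endpoints,
  so that $w=9$ on the three edges at $\{1,3\}$ and $w=6$ elsewhere. Then
  $\theta_p/w=\dd u$, where
  \begin{gather*}
    u(\emptyset)=0,\qquad u(\{1\})=u(\{3\})=\tfrac1{12},\\
    u(\{1,2\})=u(\{2,3\})=\tfrac18,\qquad u(\{1,3\})=\tfrac19,\qquad
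    u(N)=\tfrac16 .
  \end{gather*}
  So the agreement with $\phi^p$ found for the glove game in
  \cite[Example 4.10]{StTe2019} holds for every game on this particular
  graph.
\end{example}

\section{Conclusion}

The Hodge components recover the Shapley value because averaging over
orderings is an inner product with a gradient, and projecting onto the
gradients preserves such inner products. On a connected subgraph with
positive weights, the same reason is also necessary: the components
yield a random-order value supported on the subgraph exactly when its
edge probabilities, divided by the weights, form a gradient.

\end{document}
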